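# A SHORT PROOF OF THE SHARP WIDTH LAWS FOR HARD-BUDGET REPEATED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark has $M$ tasks with $L\ge3$ planned binary runs each, and an evaluator can afford $M+t$ full runs. Among confidence intervals valid for every table of outcomes, the best worst-case expected width on tables that are constant within tasks is known to have order $[M(t+1)]^{-1/2}$ if all tasks must be observed, and $[M(t+\sqrt M)]^{-1/2}$ otherwise. We give one short, elementary proof of both laws, including the lower bounds for adaptive policies. The lower bound fills a few tasks with independent fair coins and uses the largest atom of a binomial distribution. The upper bound applies Chebyshev's inequality twice. The proof also extends the error range from $\alpha\le1/12$ to $\alpha<1/4$, and a small modification makes the constants independent of $L$.

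## 1 INTRODUCTION

An evaluator who runs each task once cannot tell a task that always returns the same result from one whose runs are coin tosses. A valid interval must allow for both until some tasks have been repeated. Anonymous (2026, Theorems 3 and 4) determined the exact order of this cost under a hard budget, both with and without the requirement to observe every task. Cheng et al. (2026) state the same two theorems and outline the same argument. We call the first manuscript *the source*. Its proof is the only earlier one we know.

An example suggests the rates. Give every task a single fair bit, shared by all its runs, except for $k$ tasks whose runs are independent fair bits. An evaluator who repeats $t$ tasks will usually repeat none of these $k$ if $k$ is a small multiple of $M/t$. At least $k$ coins then remain unseen, so the score is uncertain at scale $\sqrt k/M\asymp(Mt)^{-1/2}$. Skipping tasks pays for more repeats, but each skipped task is another unseen coin.

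The question is: *does counting unseen coins prove both laws, for all adaptive policies and all $M$ and $t$?* It does, together with a one-cell comparison that accounts for the discreteness of the score. We provide:

- a single lower-bound argument for both policy classes, with no moment calculations or likelihood-ratio estimates;
- a single interval attaining both rates under the source's sampling designs; and
- explicit constants for all $\alpha<1/4$, with an example showing that the statement fails at $\alpha=1/4$.

## 2 RELATED WORK

**The original proof.** Appendices K and P of the source prove the two laws separately. We keep these ingredients from them:

- the sampling designs, and the use of disagreements to bound a variance;
- the restriction to late events and the fair prior on pure cohorts;
- the count relating repeated tasks to omitted ones, with a split at about $\sqrt M$ omissions;
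- the comparison with a cohort containing one positive label.

The source also uses a binomial atom bound, but only when many tasks are omitted. Its main case requires a much longer posterior analysis. Our principal change is a different alternative prior, under which the atom bound settles the main case too. Table 1 lists what this change and the simpler interval remove.

**Unseen coins.** Fixing an algorithm's seed and randomizing its input is the method of Yao (1977). Canetti et al. (1995) prove query lower bounds for estimating an average. The atom bound is the equal-weight case of the Littlewood–Offord inequality (Erdős, 1945), and we include its proof. Randomly chosen deterministic labels look like noise until an input is repeated. This idea underlies hardness results in distribution-free regression (Barber, 2020; Lee & Barber, 2021), and the latter paper also builds intervals from repeats. Requiring coverage on a large class while measuring length on a small one is the adaptation problem studied by Cai & Low (2004).

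Table 1: Ingredients of the two proofs.

| Step | Source | This paper |
|---|---|---|
| Alternative prior | Each task has one exceptional path with small probability | A fixed set of tasks has independent fair labels |
| Comparing transcripts | Variable likelihood ratio; with omission, a coupling of two posteriors | Equal probabilities |
| Spread of the target | Posterior laws, variance bound, noncentral fourth moment, Paley–Zygmund | Largest binomial atom |
| Lower-bound structure | Two proofs, with two and four branches | One proof for all $M,t$ |
| Upper bound | Maclaurin, Chernoff inversion, Bernstein, Hoeffding | Chebyshev twice |

## 3 THE FIXED-COHORT PROBLEM

Fix integers $M,K\ge1$, $L\ge3$ and $0\le t\le M$, and put $N=ML$. A *cohort* $\mathcal C$ assigns an event time $T_{ir}\in\{1,\dots,K+1\}$ to path $r$ of task $i$. The labels and the target are
$$Y_{ir}=\mathbf 1\{T_{ir}>K\},\qquad \theta=\frac1N\sum_{i=1}^M\sum_{r=1}^L Y_{ir}.$$
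A cohort is *pure* if its labels are constant within each task. Let $\mathcal P$ be the set of pure cohorts.

A *policy* repeatedly picks an unresolved path and extends it from its current depth $a$ to a depth $b\le K$. It is charged $\min(T_{ir},b)-a$, and it sees this charge and whether $T_{ir}\le b$. Its choices, including when to stop, may depend on everything seen so far and on a random seed $R$. It has no other information about the cohort.

The class $\Pi^{\rm all}_{M,t}$ consists of the policies whose total charge never exceeds $(M+t)K$. The *task-covering* subclass $\Pi_{M,t}$ consists of those that always learn at least one label in each task.

**Honesty and width.** An interval $I$, computed from the seed and the observations, is *honest* if $\mathbb P_R(\theta\in I)\ge1-\alpha$ for every cohort, pure or not. Write $|I|$ for its length. For a policy class $\Pi$, define
$$W(\Pi)=\inf_{\pi\in\Pi,\ I\text{ honest for }\pi}\ \sup_{\mathcal C\in\mathcal P}\mathbb E_R|I|.$$

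## 4 THE TWO WIDTH LAWS

**Theorem 1** (Sharp width with and without omission)**.** *Let $(\Pi,h)$ be either $(\Pi_{M,t},1)$ or $(\Pi^{\rm all}_{M,t},\sqrt M)$. For all $M,K\ge1$, $L\ge3$, $0\le t\le M$ and $0<\alpha<1/4$,*
$$\frac{1-4\alpha}{64L\sqrt{M(t+h)}}\ \le\ W(\Pi)\ \le\ \frac{8}{\alpha\sqrt{M(t+h)}}. \tag{1}$$
*A nonadaptive random-subset design attains the upper bound on every pure cohort and for every seed.*

For $\alpha\le1/12$, the two cases give Theorems 3 and 4 of the source.

**Construction.** Choose an integer $s\ge0$ with $t+2s\le M$, and set $n=M-s$ and $q=t+s\le n$. Order the tasks uniformly at random. Complete one uniformly chosen path in each of the first $n$ tasks. *Audit* each of the first $q$ by completing a second path, chosen uniformly from its remaining paths. The charge is at most $(n+q)K=(M+t)K$.

As in the source, we take $s=\lfloor\sqrt M\rfloor$ when omission is allowed, $M\ge16$ and $t<\sqrt M$. This is feasible because $t+2s\le3\sqrt M\le M$. In all other cases we take $s=0$, which covers every task.

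Let $\widehat\theta$ be the mean of the $n$ first labels, and let $d$ be the number of audited tasks whose two labels differ. Our interval is
$$I=\Big[\widehat\theta-\sqrt{2\widehat V/\alpha},\ \widehat\theta+\sqrt{2\widehat V/\alpha}\Big],\qquad \widehat V=\frac{d+2/\alpha}{M(q+1)}+\frac{s}{M^2}. \tag{2}$$

**Proof mechanism.** One use of Chebyshev's inequality shows that $\widehat V$ probably bounds the variance of $\widehat\theta$, and another gives coverage.

For the converse, an interval much shorter than $\sqrt k/N$ rarely covers a target that still depends on $k$ unread fair coins. A policy with short honest intervals can therefore seldom omit $k$ tasks. It must also, for each fixed set of $k$ tasks, usually repeat one of them. When $k\approx M/[4(t+h)]$, the budget does not allow both. Appendix A contains the complete proof.

## 5 RANGE OF THE LAWS

The following facts supplement Theorem 1 and are not used in its proof. They are proved in Appendix B.

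**Proposition 2** (Dependence on $L$ and $\alpha$)**.**

*(i) The factor $64L$ in (1) can be replaced by $320$. Both laws therefore hold uniformly in $L\ge3$.*

*(ii) If $\alpha\ge1/4$, $L=3$ and $M=t=1$, then $W(\Pi)=0$ for both classes. The range of $\alpha$ in Theorem 1 is thus the largest for which a positive lower bound holds for all $M$, $t$ and $L\ge3$.*

## 6 CONCLUSION

Omitted tasks and unrepeated noisy tasks limit precision for the same reason: each leaves a fair coin unread. Treating them alike gives both lower bounds at once, and variances alone give the matching upper bounds.

The simpler interval has a price. Its constant grows like $1/\alpha$, whereas the source's construction gives order $\log(1/\alpha)$. This does not affect the laws, in which $\alpha$ is fixed, but we do not propose (2) as a practical replacement for the source's intervals.

## REPRODUCIBILITY STATEMENT

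No experiment or computer calculation is used. The proofs do not invoke any result of the source.

## A PROOF OF THEOREM 1

### A.1 THE UPPER BOUND

Fix any cohort, and let $p_i$ be the mean label of task $i$. For every task, observed or not, let $(X_i,X_i')$ be the labels of a uniform ordered pair of distinct paths. These pairs are independent of each other and of the task order. The design observes $X_i$ in selected tasks, and also $X_i'$ in audited tasks. Put
$$\gamma_i=\mathbb P(X_i\ne X_i')=\frac{2L}{L-1}\,p_i(1-p_i)\ge2\operatorname{Var}X_i,\qquad \gamma=\frac1M\sum_i\gamma_i.$$

**The estimate.** The average $\bar X=M^{-1}\sum_iX_i$ has mean $\theta$ and variance at most $\gamma/(2M)$. Given all the $X_i$, the estimate $\widehat\theta$ is the mean of $n$ of them drawn without replacement, so its conditional mean is $\bar X$. Its conditional variance is zero if $s=0$. If $s\ge1$, then $n$ and $M-1$ are both at least $M/2$, and the conditional variance is $\bar X(1-\bar X)s/[n(M-1)]\le s/M^2$. Hence
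$$\mathbb E\widehat\theta=\theta,\qquad \operatorname{Var}\widehat\theta\le V:=\frac{\gamma}{2M}+\frac s{M^2}.$$
By Chebyshev's inequality, $|\widehat\theta-\theta|\le\sqrt{2V/\alpha}$ with probability at least $1-\alpha/2$.

**The disagreements.** The count $d$ is a sum of $M$ indicators with means $q\gamma_i/M$. Their covariances are nonpositive, because two given tasks are both audited with probability $q(q-1)/[M(M-1)]\le(q/M)^2$. Thus $\operatorname{Var}d\le\mathbb Ed=q\gamma$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$q\gamma-d\le\sqrt{2q\gamma/\alpha}\le q\gamma/2+1/\alpha.$$
Since $\gamma/2\le1/\alpha$, this gives $(q+1)\gamma/2\le d+2/\alpha$, which says $V\le\widehat V$. A union bound shows that (2) is honest.

**The width.** A pure cohort always gives $d=0$, so
$$|I|\le\frac4\alpha\sqrt{\frac AM},\qquad A=\frac1{q+1}+\frac sM.$$
It remains to check that $A\le4/(t+h)$.

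- If $s=\lfloor\sqrt M\rfloor$, then $t<h=\sqrt M$. Hence $q+1\ge t+h$ and $s/M\le1/h\le2/(t+h)$.
- If $s=0$, then $h\le\max\{4,t\}$. Hence $A=1/(t+1)\le4/(t+h)$. ∎

### A.2 REDUCTION TO READING A TABLE

For the lower bound, fix a policy in $\Pi$ and an honest interval. Let $w=\sup_{\mathcal C\in\mathcal P}\mathbb E_R|I|$, which we may assume finite.

Identify each binary $M\times L$ table $Y$ with the cohort $T_{ir}=K+Y_{ir}$. On these cohorts, extending a path to a depth below $K$ reveals nothing. Reaching depth $K$ costs $K$ in total and reveals the label; we then say that the cell $(i,r)$ is *read*. At most $M+t$ cells are read.

The *transcript* $\tau$ lists the cells read and their labels, and $I$ is a function of $(R,\tau)$. For a fixed seed, each action is determined by the labels already read. By induction on the actions:

> $(\ast)$ For a fixed seed, the tables producing a given attainable transcript are exactly those that agree with it on its listed cells.

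Call a task *omitted* if none of its cells is read, and *repeated* if at least two are. If $z$ tasks are omitted and $u$ are repeated, then at least $M-z+u$ cells are read. Therefore
$$u\le t+z. \tag{3}$$

### A.3 UNREAD COINS

We need the standard bound
$$\max_j\binom kj2^{-k}\le\frac1{\sqrt{k+1}}\qquad(k\ge0). \tag{4}$$
Indeed, for $k\in\{2m-1,2m\}$ the maximum equals $\prod_{j=1}^m\frac{2j-1}{2j}$, whose square is at most $\prod_{j=1}^m\frac{2j-1}{2j}\cdot\frac{2j}{2j+1}=\frac1{2m+1}$.

For a set $S$ of tasks, generate a table from independent fair coins as follows. Each task outside $S$ gets one coin, copied into all its cells. Each cell of a task in $S$ gets its own coin. Let $\mathbb P_S$ be the joint law of this table and an independent seed. Averaging over tables gives
$$\mathbb P_S(\theta\notin I)\le\alpha\ \text{ for every }S,\qquad \mathbb E_\varnothing|I|\le w, \tag{5}$$
where the second bound holds because $\mathbb P_\varnothing$ produces only pure tables. Let $E_S$ be the event that no task in $S$ is repeated.

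**Lemma 3** (Unread coins)**.** *Let $S$ be any set of $k\ge0$ tasks. Then $\mathbb P_\varnothing(z\ge k)$ and $\mathbb P_\varnothing(E_S)$ are both at most*
$$\beta:=\alpha+\frac{Nw+1}{\sqrt{k+1}}.$$

*Proof.* Let $(E,\mathbb Q)$ be either $(\{z\ge k\},\mathbb P_\varnothing)$ or $(E_S,\mathbb P_S)$. In both cases $E$ is determined by $\tau$.

First, $\mathbb Q$ and $\mathbb P_\varnothing$ give the same probability to each transcript in $E$, for each fixed seed. Only the second case needs an argument. By $(\ast)$, this probability is a product over tasks. Tasks outside $S$ have the same law under both measures. In each task of $S$ the transcript specifies at most one cell, and a single cell is a fair bit under both.

Next, under $\mathbb Q$, condition on the seed and on a transcript in $E$. This fixes $I$. By $(\ast)$, it fixes the coins of the cells read and leaves all other coins independent and fair. Among these unread coins are $k$ that have a common weight $\delta\ge1/N$ in $\theta$:

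- in the first case, the coins of $k$ omitted tasks, with $\delta=1/M$;
- in the second, one unread cell from each task in $S$, with $\delta=1/N$.

Given all remaining coins as well, $\theta$ is a constant plus $\delta$ times a $\operatorname{Bin}(k,1/2)$ variable. At most $N|I|+1$ of its possible values lie in $I$. By (4),
$$\mathbb Q(\theta\in I\mid R,\tau)\le\frac{N|I|+1}{\sqrt{k+1}}\qquad\text{on }E.$$

Combining these two observations with (5),
$$\mathbb P_\varnothing(E)=\mathbb Q(E)\le\alpha+\mathbb Q(E,\ \theta\in I)\le\alpha+\frac{\mathbb E_\varnothing\big[\mathbf 1_E\,(N|I|+1)\big]}{\sqrt{k+1}}\le\beta.\qquad\square$$

### A.4 ONE UNREAD CELL

The next lemma absorbs the "$+1$" in Lemma 3. It is the only step that needs $L\ge3$ rather than $L\ge2$.

**Lemma 4** (One unread cell)**.** *We have $3Nw\ge1-4\alpha$.*

*Proof.* Run the policy on the all-zero table. It always leaves at least $N-2M\ge N/3$ cells unread, and $0\in I$ with probability at least $1-\alpha$. By averaging over cells, some cell $c$ satisfies
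$$\mathbb P_R(0\in I,\ c\text{ unread})\ge(1-\alpha)/3.$$
For these seeds, changing cell $c$ to one leaves $I$ unchanged. The changed table has target $1/N$, which is missed with probability at most $\alpha$. So on the all-zero table, $I$ contains both $0$ and $1/N$ with probability at least $(1-\alpha)/3-\alpha=(1-4\alpha)/3$. That table is pure, and the claim follows. $\square$

### A.5 THE LOWER BOUND

Set
$$k=\Big\lfloor\frac{M}{4(t+h)}\Big\rfloor,\qquad F=\{z\ge h\}.$$
In the task-covering case, $F$ is empty. In the other case $k\le\sqrt M=h$, so $F\subseteq\{z\ge k\}$. Either way, Lemma 3 gives $\mathbb P_\varnothing(F)\le\beta$. Hence, for every set $S$ of $k$ tasks,
$$1\le\mathbb P_\varnothing(F)+\mathbb P_\varnothing(E_S)+\mathbb P_\varnothing(F^c\cap E_S^c)\le2\beta+\mathbb P_\varnothing(F^c\cap E_S^c). \tag{6}$$

Average (6) over all such $S$; the measure $\mathbb P_\varnothing$ does not depend on $S$. By (3), a transcript outside $F$ has at most $t+h$ repeated tasks. The fraction of sets $S$ containing one of them is at most $(t+h)k/M\le1/4$. Therefore $1\le2\beta+1/4$, and so $\beta-\alpha\ge3/8-\alpha\ge1/8$. By the definitions of $\beta$ and $k$,
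$$Nw+1\ge\frac{\sqrt{k+1}}8\ge\frac1{16}\sqrt{\frac M{t+h}}.$$
Lemma 4 now gives
$$4Nw\ \ge\ Nw+(1-4\alpha)\ \ge\ (1-4\alpha)(Nw+1)\ \ge\ \frac{1-4\alpha}{16}\sqrt{\frac M{t+h}}.$$
Dividing by $4N=4ML$ proves the lower bound in (1). ∎

## B PROOF OF PROPOSITION 2

**(i)** Split each task's paths into three blocks, each of size $\lfloor L/3\rfloor$ or $\lceil L/3\rceil$. Since $\lfloor L/3\rfloor\ge L/5$, every block has weight at least $1/(5M)$ in $\theta$. Restrict to tables that are constant on blocks, and let blocks play the role of cells in Appendices A.2–A.5. A block is read when any of its paths is. Then $(\ast)$, (3) and (5) still hold.

On $E_S$, the tasks of $S$ contain at least $2k$ unread blocks of at most two sizes, so $k$ of them have equal weight. Lemma 3 therefore holds with $5M$ in place of $N$. So does Lemma 4: at least a third of the $3M$ blocks are unread, and changing one raises the target by at least $1/(5M)$. Appendix A.5 with this substitution gives the denominator $64\cdot5=320$.

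**(ii)** Complete two of the three paths, chosen uniformly, and report as follows.

- If the labels differ, report $[1/3,2/3]$.
- If both are zero, report the point $0$ with probability $3/4$, and the point $1/3$ otherwise.
- If both are one, report the point $1$ with probability $3/4$, and the point $2/3$ otherwise.

This policy covers the single task and respects the budget. Its coverage is $3/4$ on a pure cohort, and $\frac23+\frac13\cdot\frac14=\frac34$ on any other. Its width on pure cohorts is zero. ∎
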